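# A DICHOTOMY FOR THE UNIFORM CLT FOR MARTINGALE DIFFERENCES WITH DOMINATED CONDITIONAL VARIANCES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Bae, Jun and Levental state a uniform CLT for martingale differences over an arbitrary stationary ergodic process, under a bracketing entropy condition and a pairwise bound on conditional variances. For countable classes and a standard Borel state space, we determine the processes over which this statement is true. The conditional law of the present given the past must be purely atomic, with a uniformly bounded number of atoms in each dyadic range of masses. Over these processes bracketing can be replaced by pregaussianity, which is necessary. Over every other process the statement fails for a uniformly bounded class. We obtain a second dichotomy for the time-averaged variance bound. For uniformly bounded classes with smaller, regularly growing entropy, we give a guessing condition that is sufficient over all stationary ergodic processes and necessary over IID processes.

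*2020 Mathematics Subject Classification.* Primary 60F17; Secondary 60G10, 60G42.

*Key words and phrases.* Uniform central limit theorem, martingale difference, bracketing entropy, pregaussian class, guessing number.

## 1. Introduction and the main results

Bae, Jun and Levental [2], continuing Bae and Levental [3], state an extension of Ossiander's bracketing CLT [13] to martingale differences whose conditional variances are dominated, pair by pair, by the unconditional ones. Their Theorem 3 makes this assertion over every stationary ergodic process. We fix the process and ask how far the bracketing condition can be relaxed. Only two answers occur: either it can be relaxed to a necessary condition, or it is already insufficient.

We work in the setting of [2, Section 4], with a standard Borel state space $S$, viewed as a Borel subset of $[0,1]$. Let $X=(X_j)_{j\in\mathbb Z}$ be the coordinate process on $S^{\mathbb Z}$, and let $P$ be invariant and ergodic under the shift $T$. Write $E_j$ and $P_j$ for conditioning on $M_j=\sigma(X_i:i\le j)$, and abbreviate $\varphi\circ T^j$ to $\varphi[j]$.

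Throughout, a *class* is a countable set $\mathcal F$ of $M_0$-measurable functions $f\in L_2$ with $E_{-1}f=0$. These functions may depend on the whole past. Put
$$\rho(f,g)=\|f-g\|_2,\qquad Z_n(f)=n^{-1/2}\sum_{j=1}^nf[j].$$
The class satisfies the *uniform CLT* if $Z_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight limit. It is *pregaussian* if the centered Gaussian process $Z$ with covariance $Efg$ has bounded, uniformly $\rho$-continuous paths. The finite dimensional distributions of $Z_n$ always converge to those of $Z$ by [4], so pregaussianity is necessary for the uniform CLT.

Let $N(\epsilon,\mathcal F)$ and $N_{[\,]}(\epsilon,\mathcal F)$ be the covering and bracketing numbers for $\rho$. Define
$$R(\mathcal F)=\sup_{f\ne g}\frac{E_{-1}(f-g)^2}{\rho^2(f,g)},\qquad \Lambda_n(\mathcal F)=\sup_{f\ne g}\frac{\sum_{j=1}^nE_{j-1}(f[j]-g[j])^2}{n\rho^2(f,g)}.$$
The hypotheses of Theorem 3 of [2] are
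$$J(\mathcal F):=\int_0^\infty[\log N_{[\,]}(\epsilon,\mathcal F)]^{1/2}d\epsilon<\infty,\tag{1}$$
$$ER(\mathcal F)<\infty.\tag{2}$$
For the array $n^{-1/2}f[j]$, Theorems 1 and 2 of [2] replace (2) by the weaker condition
$$P(\Lambda_n(\mathcal F)\ge L)\to0\quad\text{for some constant }L.\tag{3}$$

**Definition 1.** Let $\nu$ be the conditional law of $X_0$ given $M_{-1}$, and let $p=\nu(\{X_0\})$. We call $X$ *lacunary* if there is a constant $C_0$ such that, almost surely,
$$P_{-1}(p\le t)=\nu\{x:\nu(\{x\})\le t\}\le C_0t\quad\text{for all }t>0.\tag{4}$$

Equivalently, $\nu$ is almost surely purely atomic, and the number of its atoms with mass in $(t/2,t]$ is bounded uniformly in $t$ and in the past. Indeed, (4) bounds this number by $2C_0$, and the converse follows by summing a geometric series.

**Theorem 1.** *The following are equivalent.*

(a) *$X$ is lacunary.*

(b) *Every pregaussian class satisfying (2) satisfies the uniform CLT.*

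(c) *Every class satisfying (1) and (2) satisfies the uniform CLT.*

(d) *Every uniformly bounded class satisfying (1) and (2) satisfies the uniform CLT.*

For example, (b) holds over an IID geometric sequence, while even (d) fails over a pair of independent such sequences.

**Theorem 2.** *With (3) in place of (2), each of the statements (b), (c), (d) is equivalent to the existence of a constant $c>0$ such that $p\ge c$ almost surely.*

*Remark* 1. It follows that Theorems 1–3 of [2] do not hold in their stated generality. In the justification of display (10) there, a supremum over a partitioning set is taken out of a conditional expectation, and pairwise domination does not permit this. Nishiyama [11, 12] keeps the supremum inside, through his quadratic modulus, so his bracketing theorems are not affected.

Over a nonlacunary process one can still ask which smaller classes are admissible. We use the guessing number of Massey [10].

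**Definition 2.** List the atoms of $\nu$ in order of decreasing mass, breaking ties by the order of $S$. The *guessing number* $G$ is the position of $X_0$ in this list, with $G=\infty$ if $p=0$.

Let $u_0\ge e$, and let $H$ be a function on $[u_0,\infty)$ with $H(u_0)=1$. Assume that $H(u)/\log u$ is nondecreasing and that $H(u)/u^\alpha$ is nonincreasing for some $\alpha\in(1,2)$. Put
$$\Psi(u)=1+\int_{u_0}^u\frac{dH(v)}{\log v},$$
and consider the condition
$$\Psi(u)\,P\big(G>u^2/\Psi(u)\big)\to0\quad\text{as }u\to\infty.\tag{5}$$

**Theorem 3.** (i) *If (5) holds, then every uniformly bounded class satisfying (2) and $\log N(\epsilon,\mathcal F)=O(H(1/\epsilon))$ as $\epsilon\downarrow0$ satisfies the uniform CLT.*

(ii) *If $X$ is IID and (5) fails, then the uniform CLT fails for some uniformly bounded class with $R(\mathcal F)\in L_\infty$ and $\log N_{[\,]}(\epsilon,\mathcal F)=O(H(1/\epsilon))$.*

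We do not claim that (5) is necessary for dependent $X$. Section 5 gives explicit forms of (5).

*Remark* 2. For finite $S$, the implication (a)$\Rightarrow$(b) is a Lipschitz CLT of the type of Jain and Marcus [7]; see [11] for martingales. For infinite conditional supports the Lipschitz constant that we use is only in weak $L_2$. Weak $L_2$ conditions for independent summands appear in Andersen, Giné, Ossiander and Zinn [1]. Pregaussianity is also known to suffice for regular ergodic one dimensional diffusions [17], and for square integrable stationary ergodic martingale differences in spaces that are 2-smooth or of cotype 2 [5]. Our examples draw on two familiar devices: functions indexed by the branches of a tree, as in [14], and Rokhlin towers, used for martingale counterexamples in [9].

Theorems 1 and 2 rest on the next two propositions.

**Proposition 1.** *A pregaussian class satisfies the uniform CLT in each of the following cases:* (i) *$X$ is lacunary and (2) holds;* (ii) *$p\ge c>0$ almost surely and (3) holds.*

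**Proposition 2.** (i) *If $X$ is not lacunary, there is a class bounded by $1$ and satisfying (1) and (2) for which $\|Z_n\|_{\mathcal F}$ is not bounded in probability.* (ii) *If $\operatorname{ess\,inf}p=0$, there is such a class with (3) in place of (2).*

*Proof of Theorems 1 and 2.* Proposition 1 shows that the condition on $X$ implies (b). By Dudley's entropy theorem, (1) implies pregaussianity, so (b) implies (c). Clearly (c) implies (d). By Proposition 2, (d) implies the condition on $X$. $\square$

## 2. Proof of Proposition 1

An $M_0$-measurable $h$ is a function of the past and of $X_0$. Retaining only the atom $X_0$ in the integral of $h^2$ against $\nu$ gives
$$p\,h^2\le E_{-1}h^2.\tag{6}$$
Put $R=1+R(\mathcal F)$ and $W=(R/p)^{1/2}$. Then, almost surely,
$$|f-g|\le W\rho(f,g)\quad\text{for all distinct }f,g\in\mathcal F.\tag{7}$$
Since $R[1]\le1+n\Lambda_n(\mathcal F)$, the variable $R$ is finite under (3) as well as under (2). Hence $Z_n$ has bounded paths in both cases of Proposition 1.

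**Lemma 1.** *Let $M=\sum_{j=1}^nd_j$, where the $d_j$ are martingale differences with $|d_j|\le b$. Suppose that $\sum_jE_{j-1}d_j^2\le v$ on an event $A$. Then, for $\lambda>0$,*
$$E(e^{\lambda|M|};A)\le2\exp(v\lambda^2e^{\lambda b}/2).\tag{8}$$
*For $k$ such sums with the same $b,v,A$,*
$$E\Big(\max_{i\le k}|M^i|;A\Big)\le\frac{\log(1+2k)}\lambda+\frac{v\lambda e^{\lambda b}}2.\tag{9}$$

*Proof.* By Freedman [6], the variables
$$\exp\Big(\pm\lambda M-b^{-2}(e^{\lambda b}-1-\lambda b)\sum_jE_{j-1}d_j^2\Big)$$
have mean at most $1$. Since $e^x-1-x\le x^2e^x/2$ for $x\ge0$, this gives (8). Jensen's inequality, applied to $\exp(\lambda1_A\max_i|M^i|)$, then gives (9). $\square$

**Lemma 2.** *Let $\mathcal F$ be pregaussian, and let each $Z_n$ have bounded paths. Suppose that for every $\eta\in(0,1)$ there are a constant $K$ and events $A_n$ with $\liminf P(A_n)\ge1-\eta$ such that*
$$P\big(|Z_n(f)-Z_n(g)|>Kx\rho(f,g),\,A_n\big)\le2e^{-x^2/2}\quad(x\ge1,\ f,g\in\mathcal F).$$
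*Then the uniform CLT holds.*

*Proof.* The inequality is trivial for $0<x<1$, so $Y=Z_n1_{A_n}/K$ has subgaussian increments. The generic chaining tail bound and the majorizing measure theorem [15, Theorems 2.2.27 and 2.4.1] give a universal $C\ge1$ such that, for $\mathcal C\subset\mathcal F$ and $x>0$,
$$P\Big(\sup_{f,g\in\mathcal C}|Y(f)-Y(g)|>C\big(E\sup_{\mathcal C}Z+x\operatorname{diam}\mathcal C\big)\Big)\le Ce^{-x^2}.$$
Apply this to the balls of radius $2\delta$ around the points of a minimal $\delta$-net, with $x^2=\log(CN(\delta,\mathcal F)/\eta)$. With probability at least $1-\eta$,
$$\sup_{\rho(f,g)\le\delta}|Y(f)-Y(g)|\le CE\sup_{\rho(f,g)\le2\delta}|Z(f)-Z(g)|+4C\delta x.$$
The right side does not depend on $n$. It tends to zero with $\delta$, because $Z$ is bounded and uniformly continuous and, by Sudakov's theorem [8, Corollary 3.19], $\delta^2\log N(\delta,\mathcal F)\to0$. Thus $Z_n$ is asymptotically equicontinuous on a totally bounded space, and [16, Theorems 1.5.4 and 1.5.7] apply. $\square$

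*Proof of Proposition 1.* (i) By (4), for $u>0$,
$$P_{-1}(W>u)\le C_0R/u^2,\qquad E_{-1}(W1\{W>u\})\le2C_0R/u.\tag{10}$$
Put $L=2ER$ and $U_j=W[j]/\sqrt n$. For $l\ge1$ let
$$Q_l=\sum_{j=1}^n1\{U_j>2^{-l}\}\,1\{R[1]+\dots+R[j]\le Ln\}.$$
The second indicator is predictable. By (10), the compensator of $Q_l$ is at most $C_0L4^l$, and so is the variance of its martingale part. Hence
$$P\big(Q_l>(C_0L+y)4^l\big)\le C_0L4^{-l}y^{-2}\quad(y>0).$$
Also, $\sum_jU_j1\{U_j>1\}$ has mean at most $C_0L$. Together with the ergodic theorem, this shows that for a large constant $K_0$ the events
$$A_n=\Big\{\sum_{j\le n}R[j]\le Ln,\ \ \sum_{j\le n}U_j1\{U_j>1\}\le K_0,\ \ Q_l\le K_04^l\text{ for all }l\ge1\Big\}$$
satisfy $\liminf P(A_n)\ge1-\eta$.

Let $x\ge1$ and $k=\lceil\log_2x\rceil$. On $A_n$ we have
$$\sum_jU_j1\{U_j>1/x\}\le K_0+\sum_{l=1}^k2^{1-l}Q_l\le9K_0x,$$
$$\sum_jE_{j-1}(U_j1\{U_j>1/x\})\le2C_0Lx.$$
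For $f\ne g$, split $h=(f-g)/\rho(f,g)$ into $h'=h1\{W\le\sqrt n/x\}$ and $h''=h-h'$. By (7) and the last two displays,
$$|Z_n(h''-E_{-1}h'')|\le(9K_0+2C_0L)x\quad\text{on }A_n.$$
For $h'$, use (8) with $b=2/x$, $v=L$ and $\lambda=x$. This yields
$$P\big(|Z_n(h'-E_{-1}h')|>(1+4L)x,\,A_n\big)\le2e^{-x^2}.$$
The two sums add up to $Z_n(h)$, so Lemma 2 applies.

(ii) For the same $h$, (6) gives the predictable bound $|h|\le(E_{-1}h^2/c)^{1/2}$. By Hoeffding's lemma, $E_{-1}e^{\lambda h}\le\exp(\lambda^2E_{-1}h^2/2c)$ for all real $\lambda$. With $A_n=\{\Lambda_n(\mathcal F)<L\}$, the resulting supermartingale gives
$$E(e^{\lambda Z_n(h)};A_n)\le e^{\lambda^2L/2c}.$$
Lemma 2 applies with $K=(L/c)^{1/2}$. $\square$

## 3. Proof of Proposition 2

In this section we assume $P(p<1)>0$, as is the case in both parts of the proposition. The symbol $\preceq$ denotes an inequality up to a constant factor that does not depend on the parameters of the construction.

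The functions that we construct try to predict the labels of successive rare events. Each function has a small conditional chance of success, but one of them predicts all the labels. We then add a small orthogonal term, which separates the functions in $L_2$ enough to enforce variance domination.

**Lemma 3.** (a) *There is a bounded $M_0$-measurable $\zeta$ with $E_{-1}\zeta=0$ and $E\zeta^2=1$.*

(b) *Given integrable $\varphi_1,\dots,\varphi_k$, there is an $M_{-1}$-measurable $s$ with values $\pm1$ such that $Es\varphi_i=0$ for all $i$.*

(c) *For every $N$ there is $D\in M_{-1}$ with $P(D)\ge1/(2N)$ such that $D,T^{-1}D,\dots,T^{-(N-1)}D$ are disjoint.*

(d) *For $t>0$ let $\Xi_t=\nu\{x<X_0:\nu(\{x\})\le t\}$. Then, for $0\le y<y'$,*
$$P_{-1}(p\le t,\ y\le\Xi_t<y')\le y'-y+t,\qquad P_{-1}(p\le t,\ \Xi_t<y')\ge\min\{y',P_{-1}(p\le t)\}.$$

*Proof.* (a) Since $\nu$ is not almost surely a point mass, $1_A(X_0)-\nu(A)$ is nonzero in $L_2$ for some Borel set $A$. Normalize it.

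(b) For $k\ge1$, the event $\{X_j=X_{j-k}\text{ for all }j<0\}$ contains its preimage under $T$, so it has probability $0$ or $1$. Probability $1$ would force $p=1$. Hence the past is almost surely aperiodic. A past of positive probability would be periodic by recurrence, so $P$ is atomless on $M_{-1}$. By Lyapunov's convexity theorem, some $A\in M_{-1}$ satisfies $E\varphi_i1_A=E\varphi_i/2$ for all $i$. Take $s=2\cdot1_A-1$.

(c) By aperiodicity, Rokhlin's lemma gives a set $D_0$ with $N$ disjoint consecutive translates and $P(D_0)>3/(4N)$. Choose $D_1$, depending on finitely many coordinates, with $P(D_0\triangle D_1)<1/(8N^2)$. Then $D_1\setminus\bigcup_{l=1}^{N-1}T^{-l}D_1$ has $N$ disjoint consecutive translates and probability at least $1/(2N)$. A shift of this set belongs to $M_{-1}$.

(d) Fix the past, and restrict $\nu$ to $\{x:\nu(\{x\})\le t\}$. Let $U$ be an independent uniform variable on $[0,1]$. Under the restricted measure, the randomized distribution function $\Xi_t+Up$ is distributed as Lebesgue measure on $[0,P_{-1}(p\le t)]$. It lies between $\Xi_t$ and $\Xi_t+t$, and both bounds follow. $\square$

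The construction takes the following data.

- Integers $n,\ell,m\ge1$, and a set $D$ from Lemma 3(c) for $N=2\ell n$.
- An event $B\in M_0$, and $M_0$-measurable *labels* $Y^k\in\{1,\dots,K_k\}$ for $1\le k\le m$. Only the values of the labels on $B$ matter.
- Numbers $1\ge\sigma_1\ge\dots\ge\sigma_m>0$ such that each ratio $\sigma_{k+1}/\sigma_k$ is either $1$ or at most $2^{-1/2}$.

A maximal interval of indices on which $\sigma_k$ is constant is a *stage*. Call a time $j$ a *mark* if $1_D[j]=1$ and a *hit* if $1_B[j]=1$. Each mark $a$ opens the *window* $[a,a+2n)$, and the windows are disjoint. A time $j$ is *active* if it lies in a window in which fewer than $m$ hits precede it. In that case let $\kappa[j]$ be one plus the number of those hits. Activity at time $j$ and $\kappa[j]$ are $M_{j-1}$-measurable.

For a word $w\in\prod_{k\le m}\{1,\dots,K_k\}$, let $g^w$ be the indicator of the following event: time $0$ is an active hit, and for every $k\le\kappa[0]$, the $k$-th hit $j_k$ of its window satisfies $Y^k[j_k]=w_k$. Put
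$$\bar g^w=g^w-E_{-1}g^w,\qquad\gamma^w=\sigma_{\kappa[0]}^{-2}E_{-1}g^w,\qquad\Gamma_k=\max_w\sum_{j=1}^k(E_{-1}g^w)[j],$$
with $\gamma^w=0$ when time $0$ is not active.

By repeated use of Lemma 3(b), attach an $M_{-1}$-measurable sign $s_v$ to each prefix $v$ of a word, so that the functions $s_v\zeta$ are orthonormal and orthogonal to every $\bar g^w$. Let
$$h^w=\zeta\sum_{k\text{ the last index of a stage}}\sigma_ks_{(w_1,\dots,w_k)},\qquad\mathcal K=\{0\}\cup\{\bar g^w\pm h^w:w\text{ a word}\}.$$
Then $\mathcal K$ is a finite class, bounded by $1+4\|\zeta\|_\infty$.

**Lemma 4.** (a) *With $C_1=98\|\zeta\|_\infty^2$,*
$$R(\mathcal K)\le C_1+4\max_w\gamma^w,\qquad\Lambda_k(\mathcal K)\le C_1+\frac4k\max_w\sum_{j=1}^k\gamma^w[j].$$

(b) *For $\epsilon\le1$ we have $N_{[\,]}(\epsilon,\{\bar g^w\}_w)\preceq\epsilon^{-4}$.*

(c) *If*
$$P\Big(\sum_{j=1}^n1_B[j]<m\Big)\le\frac1{16\ell}\quad\text{and}\quad E\Gamma_{2N}\le\frac m{16},\tag{11}$$
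*then $P\big(\|Z_{2N}\|_{\mathcal K}\ge m/\sqrt{8N}\big)\ge1/8$.*

*Proof.* (a) Let $f=\bar g+h$ and $f'=\bar g'+h'$ be distinct elements of $\mathcal K$, with words $w,w'$. For the zero function, take $\bar g=h=0$ and any word. If $f,f'$ are nonzero and carry the same sign $\pm$, let $k$ be the first index at which $w,w'$ differ. Otherwise let $k=1$. Orthogonality and the geometric decrease between stages give
$$\rho(f,f')\ge\|h-h'\|_2\ge\sigma_k,\qquad\|h-h'\|_\infty\le7\|\zeta\|_\infty\sigma_k.$$
The uncentered indicators $g,g'$ agree unless time $0$ is active and $\kappa[0]\ge k$. Therefore
$$E_{-1}(\bar g-\bar g')^2\le E_{-1}(g-g')^2\le\sigma_k^2(\gamma^w+\gamma^{w'}).$$
It follows that $E_{-1}(f-f')^2\le(C_1+2\gamma^w+2\gamma^{w'})\rho^2(f,f')$, which gives both assertions.

(b) Number the words lexicographically. At each sample point, $\{w:g^w=1\}$ is empty or is the set of words with a given prefix, hence an interval. Thus $g^w=1\{\xi\le w\}-1\{\xi'\le w\}$ for two random integers $\xi,\xi'$. Indicators of half-lines have bracketing numbers $\preceq\epsilon^{-2}$ under every law, so $\{g^w\}_w$ has bracketing numbers $\preceq\epsilon^{-4}$. A bracket $[l,u]$ for $g^w$ yields the bracket $[l-E_{-1}u,\,u-E_{-1}l]$ for $\bar g^w$, of at most twice the size.

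(c) With probability $NP(D)\ge1/2$ there is a mark in $[1,N]$. Its window lies in $[1,2N]$ and contains one of the $4\ell$ consecutive blocks of length $n$ that partition $[1,2N]$. By (11), the probability that some block has fewer than $m$ hits is at most $1/4$, and $P(\Gamma_{2N}>m/2)\le1/8$.

So, with probability at least $1/8$, such a window has at least $m$ hits and $\Gamma_{2N}\le m/2$. Let $w$ consist of the labels of its first $m$ hits. Then $\sum_{j=1}^{2N}\bar g^w[j]\ge m/2$. Finally, $\bar g^w$ is the average of two elements of $\mathcal K$. $\square$

**Lemma 5.** *Let $\mathcal F_i\ne\{0\}$ be finite classes containing $0$, whose envelopes $\max_{f\in\mathcal F_i}|f|$ tend to zero in $L_2$. The union $\mathcal F$ of a suitable subsequence satisfies*
$$R(\mathcal F)\le10\sup_iR(\mathcal F_i),\qquad\Lambda_k(\mathcal F)\le10\sup_i\Lambda_k(\mathcal F_i),$$
$$N_{[\,]}(\epsilon,\mathcal F)\le\big(1+\lceil\log_2^+(2/\epsilon)\rceil\big)\sup_iN_{[\,]}(\epsilon,\mathcal F_i).$$
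*In particular, $J(\mathcal F)\preceq1+\sum_iJ(\mathcal F_i)$.*

*Proof.* Choose the $r$-th member of the subsequence so that the $L_2$ norm of its envelope is at most $2^{-r}$, and at most half the norm of every nonzero function in the earlier members. If $f\ne0$ and $f'$ belongs to a later member than $f$, then $\rho(f,f')\ge\|f\|_2/2\ge\|f'\|_2$. The first two bounds follow from $(f-f')^2\le2f^2+2f'^2$ by comparing each function with $0$. For the third, all members with $r>\lceil\log_2^+(2/\epsilon)\rceil$ fit into one $\epsilon$-bracket. $\square$

We now specialize to one stage. Given $i\ge1$, put $\ell=2^{i+1}$ and fix an integer $K$ with
$$K\ge2^{11}\ell,\qquad K/\log K\ge i^22^{4i+10}.\tag{12}$$
Given also $B$ with $\beta=P(B)>0$, take
$$K_k=K,\qquad\sigma_k^2=\sigma^2=2^{i+4}\beta/K,\qquad m=\lceil n\beta/2\rceil,\qquad\mathcal F_i=\frac{2^{-i}}{\sigma\sqrt{m\log K}}\,\mathcal K.$$
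Rescaling a class changes neither $R$ nor $\Lambda_k$.

**Lemma 6.** *If $n$ is large enough, depending on $i$ and $B$ but not on the labels, then $\mathcal F_i$ is bounded by $2^{-i}$ and $J(\mathcal F_i)\preceq2^{-i}$. If in addition*
$$E\Gamma_{2N}\le22N\beta/K,\tag{13}$$
*then $P(\|Z_{2N}\|_{\mathcal F_i}\ge i)\ge1/8$.*

*Proof.* We have $|h^w|\le\sigma\|\zeta\|_\infty$ and $|\mathcal K|\le3K^m$. Use Lemma 4(b) for $\epsilon>4\sigma\|\zeta\|_\infty$, and the cardinality bound for smaller $\epsilon$. This gives
$$J(\mathcal K)\preceq1+\sigma\sqrt{m\log K}.$$
Since $\sigma\sqrt{m\log K}\to\infty$ with $n$, the first assertion follows.

The first condition in (11) holds for large $n$ by the ergodic theorem. The second follows from (13), because $22N\beta/K\le88\ell m/K\le m/16$. By (12), the rescaled lower bound in Lemma 4(c) is
$$2^{-i}\Big(\frac m{8N\sigma^2\log K}\Big)^{1/2}\ge2^{-2i-5}\Big(\frac K{\log K}\Big)^{1/2}\ge i.\qquad\square$$

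*Proof of Proposition 2.* For each $i$ we shall choose $B$ and labels satisfying (13), with $n$ large. By Lemmas 5 and 6, the resulting union $\mathcal F$ is bounded by $1$, satisfies (1), and has $\|Z_n\|_{\mathcal F}$ unbounded in probability. It then remains to verify the variance condition.

(i) Since (4) fails for $C_0=K$, monotonicity in $t$ gives a rational $t>0$ for which $Q=\{P_{-1}(p\le t)>Kt\}$ has positive probability. Take
$$B=Q\cap\{p\le t,\ \Xi_t<Kt\},\qquad Y^k=1+\lfloor\Xi_t/t\rfloor\quad\text{on }B.$$
By Lemma 3(d), $\beta\ge KtP(Q)$, and $P_{-1}(B,\,Y^k=y)\le2t1_Q$ for every $y$. Since $\kappa[0]$ is $M_{-1}$-measurable,
$$\max_wE_{-1}g^w\le2t1_Q,\qquad E(2t1_Q)\le2\beta/K.$$
This proves (13), and it gives $E\max_w\gamma^w\le2^{-i-3}$. By Lemmas 4(a) and 5,
$$ER(\mathcal F)\le10\Big(C_1+\sum_i2^{-i-1}\Big)<\infty.$$

(ii) Put $t=1/(2K)$, $B=\{p\le t,\ \Xi_t<t\}$ and $b=P_{-1}(B)$. Since $P(p\le t)>0$, Lemma 3(d) gives $\beta>0$ and $b\le1/K$. We take $n\ge1/\beta$.

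Here the label will record when a hit occurs. For $j$ in the window opened at $a$, let
$$\chi[j]=\sum_{a\le j'<j}b[j'],\qquad Y^k[j]=1+\big\lfloor K\big(\chi[j]-\lfloor\chi[j]\rfloor\big)\big\rfloor.$$
Outside the windows put $Y^k[j]=1$. These labels are predictable, so at an active time
$$(E_{-1}g^w)[j]\le b[j]\,1\{Y^1[j]=w_{\kappa[j]}\}.$$

Divide the active times in $[1,k]$ into maximal runs on which the window and $\kappa$ are constant. Each run starts at time $1$, at a mark, or immediately after a hit. Consider a run on which the sum of $b[j]$ is $x$. The values of $\chi$ that produce a given label form intervals of length $1/K$, repeated with period $1$. The run meets at most $x+2$ of these intervals, and the times in any one of them have total $b$-mass at most $2/K$. The run therefore contributes at most $2(x+2)/K$, whatever the word. Summing over runs,
$$\Gamma_k\le\frac1K\Big(4+\sum_{j=1}^k\varphi[j]\Big),\qquad\varphi=2b+4\cdot1_B+4\cdot1_D,\qquad E\varphi\le6\beta+\frac4N\le7\beta.\tag{14}$$

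For $k\ge n$, (14) gives $E\Gamma_k\le11k\beta/K$. This proves (13), and Markov's inequality gives
$$P(\Gamma_k>k\sigma^2)\le2^{-i}.\tag{15}$$
For $k<n$, we have $\Gamma_k=0$ unless $[2-2n,k]$ contains a mark. This has probability at most $3n/N\le2^{-i}$, so (15) holds for every $k$. Moreover, for fixed $i$, (14) and the ergodic theorem give $\limsup_k\Gamma_k/k\le7\beta/K<\sigma^2$ almost surely.

By Lemma 4(a), $P(\Lambda_k(\mathcal F_i)>C_1+4)$ is therefore at most $2^{-i}$ and tends to zero as $k\to\infty$. Lemma 5 and dominated convergence yield
$$P\big(\Lambda_k(\mathcal F)>10(C_1+4)\big)\le\sum_iP\big(\Lambda_k(\mathcal F_i)>C_1+4\big)\to0.$$
Thus (3) holds. $\square$

## 4. Proof of Theorem 3

The function $H$ is continuous, strictly increasing and unbounded. Define $u_i$ by $H(u_i)=2^i$. The two monotonicity assumptions give $2^{1/\alpha}u_i\le u_{i+1}\le u_i^2$ and $2^i/\log u_i\ge1/\log u_0$.

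**Lemma 7.** *For $u\ge v\ge u_0$ and $i\ge1$,*
$$\frac{\Psi(u)}{\Psi(v)}\le\frac{H(u)}{H(v)}\le\Big(\frac uv\Big)^\alpha,\qquad\frac{2^{i-1}}{\log u_i}\le\Psi(u_i)-\Psi(u_{i-1})\le\frac{2^i}{\log u_i}.\tag{16}$$
*In particular, $\Psi(u)\to\infty$ and $\Psi(u)\le u^\alpha$. If a random variable $W\ge0$ satisfies $\Psi(u)P(W>u)\to0$, then*
$$\Psi(u)\,E\min(1,W/u)^q\to0\quad\text{for every }q>\alpha.\tag{17}$$

*Proof.* We have $\Psi(v)\ge H(v)/\log v$ and $\Psi(u)-\Psi(v)\le(H(u)-H(v))/\log v$. These imply the first part of (16). The second follows from $\frac12\log u_i\le\log u_{i-1}\le\log u_i$.

For (17), let $\eta>0$, and choose $v\ge u_0$ such that $P(W>y)\le\eta/\Psi(y)$ for $y\ge v$. For $u\ge v$, (16) gives
$$\Psi(u)\int_0^1qx^{q-1}P(W>xu)\,dx\le\Psi(u)(v/u)^q+\frac{\eta q}{q-\alpha}.$$
Let $u\to\infty$ and then $\eta\downarrow0$. $\square$

*Proof of Theorem 3*(i). We may assume $|f|\le1$ on $\mathcal F$. Let $R$ and $W$ be as in (7). The atoms of rank at most $k$ and mass below $R/u^2$ have total mass at most $kR/u^2$. Hence
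$$P(W>u)\le P(G>k)+kER/u^2.$$
Take $k=(xu)^2/\Psi(xu)$ with $x\in(0,1)$ fixed. By (5) and (16), $\limsup_u\Psi(u)P(W>u)\le x^{2-\alpha}ER$. Letting $x\downarrow0$, we see that (17) applies.

Fix $q\in(\alpha,2)$, $\theta=(2-q)/2$ and $\eta\in(0,1)$. For large $n$, let $I$ be the largest index with $\Psi(u_I)\le\eta\sqrt n$, and put $V=\min(1,W/u_I)$. Then $I\to\infty$ and
$$\sqrt n\le2\Psi(u_I)/\eta,\qquad\sqrt n\,EV^q\to0.\tag{18}$$
Put $L=2ER$ and $A_n=\{\sum_{j=1}^nR[j]\le Ln\}$, so that $P(A_n)\to1$.

Choose maps $\pi_i:\mathcal F\to\mathcal F$ with $\rho(f,\pi_if)\le1/u_i$ and $\log|\pi_i\mathcal F|\preceq2^i$. The links $\Delta_if=\pi_{i+1}f-\pi_if$ satisfy
$$\|\Delta_if\|_2\le2/u_i,\qquad|\Delta_if|\le2\min(1,W/u_i).$$
Fix $r\ge1$, and take $n$ so large that $I\ge r$. By (7),
$$f-\pi_rf=(f-\pi_rf)1\{W>u_I\}+\sum_{i\ge r}\Delta_if\,1\{W\le u_I\},$$
where the series converges in $L_\infty$.

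For a family of functions $(\varphi_f)$, call $E(\sup_f|Z_n(\varphi_f-E_{-1}\varphi_f)|;A_n)$ its *contribution*. If $|\varphi_f|\le\varphi$ for all $f$, the contribution is at most $2\sqrt nE\varphi$. Thus the first term contributes at most $4\sqrt nEV^q$, which tends to zero. For a link of level $i$ multiplied by an indicator, we may use (9) with $v=4L/u_i^2$ and $\log(1+2k)\preceq2^i$. The implicit constants below do not depend on $n$, $r$ or $\eta$.

For $r\le i\le I$, take $b=4/\sqrt n$ and $\lambda=\min(u_i^q,\frac\theta4\sqrt n\log u_i)$. Then $e^{\lambda b}\le u_i^\theta$, and level $i$ contributes
$$\preceq2^iu_i^{-q}+u_i^{-\theta}+\frac{2^i}{\sqrt n\log u_i}.$$
By (16), the sum over these levels is $\preceq\delta_r+\eta$, where $\delta_r=\sum_{i\ge r}(2^iu_i^{-q}+u_i^{-\theta})$. Since $u_i\ge2^{i/\alpha}$, we have $\delta_r\to0$.

For $i=I+l$ with $l\ge1$, put $a_l=2^{-l/\alpha}$. Then $1/u_i\le a_l/u_I$, and $|\Delta_if|\le2a_lV$ on $\{W\le u_I\}$. The part where $V>a_l$ is bounded by $2a_l^{2-q}V^q$. By (18), the sum of these contributions over $l$ tends to zero.

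For the part where $V\le a_l$, take $b=4a_l^2/\sqrt n$ and $\lambda=\frac\theta4a_l^{-q}\sqrt n\log u_I$. Then $e^{\lambda b}\le u_I^\theta$, and the contribution is
$$\preceq2^la_l^q\,\frac{2^I}{\sqrt n\log u_I}+a_l^{2-q}\sqrt n\,u_I^{\theta-2}\log u_I.$$
Both $2^la_l^q$ and $a_l^{2-q}$ are summable in $l$. By (16), (18) and $\alpha+\theta<2$, the sum over $l$ is $\preceq\eta+o(1)$.

Since $\eta$ is arbitrary, we obtain
$$\limsup_nE\Big(\sup_f|Z_n(f)-Z_n(\pi_rf)|;A_n\Big)\preceq\delta_r.$$
Thus $Z_n$ has asymptotically small oscillation on the cells of a finite partition. The uniform CLT follows from [16, Theorems 1.5.4 and 1.5.6]. $\square$

*Proof of Theorem 3*(ii). Now $\nu$ is deterministic. Suppose first that $\Psi(u)P(p\le u^{-2})\to0$. By (17) with $W=p^{-1/2}$ and $q=2$, the number of atoms of mass greater than $u^{-2}$ is
$$E(p^{-1};\,p>u^{-2})=o(u^2/\Psi(u)).$$
For large $u$, the inequality $G>u^2/\Psi(u)$ then forces $p\le u^{-2}$. This gives (5), contrary to our assumption. Using (16), we conclude that there are $c\in(0,1)$ and infinitely many $I$ with
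$$P(p\le u_I^{-2})\ge c/\Psi(u_I).$$

For a large such $I$, put $t=u_I^{-2}$, $y=c/\Psi(u_I)$ and $B=\{p\le t,\ \Xi_t<y\}$. The event $B$ depends only on $X_0$. Its probability $\beta$ lies in $[y,y+t]$, and $t=o(y)$ as $I\to\infty$.

Let $r$ be the largest index with $\Psi(u_r)\le\Psi(u_I)/2$; it tends to infinity with $I$. Apply the construction of Section 3 with one stage for each $i=r+1,\dots,I$. Stage $i$ consists of $m_i=\lceil2^i/\log u_i\rceil$ indices $k$, for which
$$\sigma_k=1/u_i,\qquad K_k=\lceil u_i^2\rceil,\qquad Y^k=1+\lfloor K_k\Xi_t/y\rfloor\quad\text{on }B.$$
By (16), $m=\sum m_i\ge\Psi(u_I)/2$. Take $\ell=1$ and $n=\lceil2m/\beta\rceil$, and denote the resulting class by $\mathcal K_I$.

By Lemma 3(d), a hit with a prescribed value of $Y^k$ has conditional probability at most $y/K_k+t\le2\sigma_k^2$. Hence $R(\mathcal K_I)\le C_1+8$. The same estimate gives $E_{-1}g^w\le yu_r^{-2}+t=o(\beta)$, so the second condition in (11) holds for large $I$. The first follows from Chebyshev's inequality for the binomial law, since $n\beta\ge2m\to\infty$. As $n\le3m/\beta$ and $m\beta\ge c/2$, Lemma 4(c) yields
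$$P\big(\|Z_{4n}\|_{\mathcal K_I}\ge\sqrt{c/96}\big)\ge1/8.\tag{19}$$
The envelope of $\mathcal K_I$ is at most $1_B+\beta+4\|\zeta\|_\infty/u_r$, which tends to zero in $L_2$.

It remains to count brackets. Let $u_i\le1/\epsilon<u_{i+1}$. The sign $\pm$ and the letters in the stages of index at most $i$ determine $\pm h^w$ up to a uniform error $\preceq\epsilon$. The logarithm of the number of these choices is
$$\preceq1+\sum_{r<l\le\min(i,I)}m_l\log u_l\preceq2^i\le H(1/\epsilon).$$
Combine this with Lemma 4(b), (16) and $\log u\preceq H(u)$. We obtain $\log N_{[\,]}(\epsilon,\mathcal K_I)\preceq H(1/\epsilon)$ for $\epsilon\le1/u_0$, uniformly in $I$.

Lemma 5 now gives a uniformly bounded class $\mathcal F$ with the required entropy bound and with $R(\mathcal F)\le10(C_1+8)$. By (19), $Z_n$ is not asymptotically $\rho$-equicontinuous at $0$. Such equicontinuity is necessary for the uniform CLT [16, Example 1.5.10]. $\square$

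## 5. Applications to discrete-valued processes

We first identify some processes on each side of Theorem 1.

**Corollary 1.** *Statements (b)–(d) of Theorem 1 hold if $S$ is finite, or if $X$ is IID geometric. They fail if $\nu$ has a nonatomic part with positive probability. They also fail if $X$ is IID and $X_0$ is a pair of independent copies of a nondegenerate geometric variable. If $\nu$ is Poisson with an intensity $\lambda$ depending on the past, they hold if and only if $\lambda$ is essentially bounded.*

*Proof.* We use the description following Definition 1, which settles the finite, geometric and nonatomic cases. For a pair of geometric variables on $\{0,1,\dots\}$, the $k+1$ points with coordinate sum $k$ have equal mass, so lacunarity fails.

If $\lambda\le\bar\lambda$, successive Poisson masses beyond $2\bar\lambda$ have ratio at most $1/2$. Each range $(t/2,t]$ then contains at most $2\bar\lambda+2$ masses. On the other hand, the largest Poisson mass tends to zero as $\lambda\to\infty$. Taking $t$ equal to this mass shows that (4) fails when $\lambda$ is unbounded. $\square$

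*Remark* 3. Over a nondegenerate IID Poisson or geometric sequence, (4) holds while $\operatorname{ess\,inf}p=0$. For countable classes, Theorem 3 of [2] is therefore true over these processes, although the array theorem from which it is derived there fails over the same processes.

**Corollary 2.** *In each row of the table, the condition on $G$ implies the uniform CLT for all uniformly bounded classes satisfying (2) and the entropy bound. For IID $X$ the condition is also necessary, even if the entropy bound is imposed on bracketing numbers.*

| $\log N(\epsilon,\mathcal F)$ | Condition on $P(G>k)$ |
|---|---|
| $O(\epsilon^{-a})$, $0<a<2$ | $o\big(k^{-a/(2-a)}(\log k)^{2/(2-a)}\big)$ |
| $O(\log^2(1/\epsilon))$ | $o(1/\log k)$ |
| $O(\log(1/\epsilon))$ | $o(1/\log\log k)$ |

*Proof.* Take $H(u)$ proportional to $u^a$, $\log^2u$ and $\log u$, with $u_0$ large. Then $\Psi(u)$ is of order $u^a/\log u$, $\log u$ and $\log\log u$, respectively. By (16), $k=u^2/\Psi(u)$ is continuous and increases to infinity. Expressing $\Psi(u)$ in terms of $k$ turns (5) into the stated conditions. $\square$

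*Remark* 4. Let $X$ be IID with $P(X_0=k)$ proportional to $k^{-z}$ for $k\ge1$, where $z>1$. For uniformly bounded classes satisfying (2), the entropy bound $O(\epsilon^{-a})$ guarantees the uniform CLT exactly when $a\le2(1-1/z)$. For a general stationary ergodic $X$ we have $G\le1/p$, so the second row applies whenever the conditional Shannon entropy $E\log(1/p)$ is finite.
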